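# Three-way sequence comparisons determine large phylogenies under arbitrary rate variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steel showed that pairwise sequence comparisons can fail to determine a phylogeny when site rates follow a gamma distribution of unknown shape. Comparing three sequences at a time removes the ambiguity, but the known proof depends on the gamma assumption. We show that on large trees no assumption on the rates is needed. Fix any distribution of rates across sites, any general time-reversible rate matrix other than the two-state symmetric one, and positive upper and lower bounds on branch lengths. Then every sufficiently large binary tree is determined by its three-way site pattern distributions, among all trees, branch lengths, reversible rate matrices and rate distributions. The numerical parameters are determined up to an error that vanishes as the tree grows, and sequences of polynomial length suffice. The number three is best possible: for every rate matrix and every rate distribution, pairwise comparisons fail on arbitrarily large trees with bounded branch lengths.

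## 1. Introduction

Sites in a sequence alignment evolve at different rates, and the distribution of these rates is not known. It is usually taken to be a gamma distribution, largely for convenience. Dropping all such assumptions is dangerous. Steel, Székely and Hendy [11] showed that different trees can then produce the same distribution of site patterns.

Methods that compare only a few sequences at a time face a further difficulty. Steel [10] proved that, under the equal input model, any two gamma shape parameters can give identical pairwise distributions on different trees. Allman, Ané and Rhodes [1] proved that three-way distributions do determine the shape parameter, and hence the tree, for DNA models. Steel therefore suggested supplementing distance methods with calculations on triples. This leaves a basic question. Does the third sequence merely supply one more equation, enough for one unknown parameter, or does it overcome rate variation in general?

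We show that on large trees it overcomes rate variation in general. Three-way comparisons determine the tree when the rate matrix and the rate distribution are both completely unknown (Theorem 3.1). Pairwise comparisons do not, whatever the true rate matrix and rate distribution may be (Theorem 3.3).

This is somewhat unexpected. Felsenstein [4] attributes the weakness of distance methods to their inability to carry information about the rate of a site from one part of the tree to another, and three sequences say little more about the rate of a site than two do. The explanation is that a distant leaf is correlated with a pair of neighbouring leaves mainly through the slowest sites. It acts as a filter, under which the unknown distance correction is almost linear. This is enough for edges near the leaves. For deep edges small errors could accumulate, and most of our work goes into showing that the errors are exponentially small in the depth.

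The closest earlier result is that of Mossel and Roch [8]. They proved that large trees are identifiable under nonparametric rate variation by sorting the sites according to their rates, which requires the whole pattern at each site. Their theorem is stated for the symmetric model, with a discussion of the reversible case. It assumes that both competing models have bounded branch lengths and limited mass near rate zero. Our theorem uses only three sequences at a time and places no restriction on the competing model. On the other hand, they obtain a polynomial-time algorithm, and we do not.

Within parametric families, Wu and Susko [13] showed that pairwise comparisons suffice for generic reversible models with gamma rates, and Chai and Housworth [2] treated the addition of invariable sites. For special models, such as the Jukes–Cantor and Kimura two-parameter models, linear tests on four taxa are unaffected by rate variation [6, 12].

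## 2. Definitions and observations

A *model* $(T,l,Q,\mathscr D)$ consists of:

- a phylogenetic tree $T$ with $n$ labelled leaves and no vertex of degree two;
- positive branch lengths $l$;
- a general time-reversible (GTR) rate matrix $Q$ on $r\ge2$ states, with positive off-diagonal entries and stationary distribution $\pi$;
- a *rate distribution* $\mathscr D$, which is any probability distribution on $[0,\infty)$ other than the point mass at $0$.

Invariable sites are allowed, and no moments are assumed. Independently at each site, a rate $R$ is drawn from $\mathscr D$ and the stationary process with rate matrix $RQ$ runs on the tree. A *rescaling* multiplies $l$, $Q$ and $R$ by positive constants with product one. It does not change the distribution of the data.

Let $\chi_i$ be the state at leaf $i$. We write $J_{ij}$ and $J_{ijk}$ for the joint distributions of the states at two and three leaves, and $d_{ij}$ for the length of the path from $i$ to $j$. Put
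$$M(x)=\mathbb E\,e^{-xR},\qquad \langle u\rangle=\sum_\xi\pi_\xi u(\xi),\qquad \Pi=\operatorname{diag}(\pi).$$
We use two elementary facts. The first is in [1, Propositions 1 and 2], apart from the explicit formula (2).

**Fact One.** Let $u_1,u_2,u_3$ be right eigenvectors of $-Q$ with eigenvalues $\lambda_1,\lambda_2,\lambda_3$. Let $t_i,t_j,t_k$ be the distances from three leaves to their median vertex. Conditioning on $R$ and on the state at the median gives
$$\mathbb E[u_1(\chi_i)u_2(\chi_j)u_3(\chi_k)]=\langle u_1u_2u_3\rangle\,M(\lambda_1t_i+\lambda_2t_j+\lambda_3t_k).\tag{1}$$
In particular, the symmetric matrix $\Pi^{-1/2}J_{ij}\Pi^{-1/2}$ has eigenvector $\Pi^{1/2}u_1$ with eigenvalue $M(\lambda_1d_{ij})$.

If $1,u_1,\dots,u_{r-1}$ is a $\pi$-orthonormal eigenbasis, then $\sum_a u_a(\xi)u_a(\zeta)=\delta_{\xi\zeta}/\pi_\xi-1$. Cubing and averaging gives
$$\sum_{a,b,c}\langle u_au_bu_c\rangle^2=\sum_\xi\pi_\xi^{-1}-3r+2.\tag{2}$$
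This is positive unless $r=2$ and $\pi$ is uniform, which is the *two-state symmetric* case.

Now consider a second model $(T',l',Q',\mathscr D')$, and write $M_*$ for the Laplace transform of $\mathscr D'$. The function
$$\varphi=M_*^{-1}\circ M$$
converts the arguments of $M$ in (1) into those that the second model would need. It is defined on an interval starting at $0$, is smooth in the interior, and increases from $\varphi(0)=0$. Dividing the rates of $\mathscr D'$ by a constant multiplies $\varphi$ by that constant.

**Fact Two.** Put
$$A=-\frac{dM}{dx},\qquad B=-\frac{dM_*}{dx},\qquad \alpha=-\frac{d\log A}{dx},\qquad \beta=-\frac{d\log B}{dx}.$$
Since $A$ and $B$ are Laplace transforms of positive measures, $\alpha$ and $\beta$ are nonnegative and nonincreasing. Let $\rho=\lim_{x\to\infty}\alpha(x)\ge 0$, so that $A(x)=e^{-\rho x+o(x)}$. The functions $M,M_*,A,B$ are analytic for $\operatorname{Re}z>0$, and each is bounded in modulus by its value at $\operatorname{Re}z$. Also $B(x)\le 1/x$.

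Write $q=1/\varphi'$ and $\omega=\beta(\varphi)\varphi'$. Differentiating $M_*(\varphi)=M$ gives
$$B(\varphi)\varphi'=A,\qquad(\log\varphi')'=\omega-\alpha,\qquad q'=\alpha q-\beta(\varphi).\tag{3}$$
While $\omega<\rho$, both factors of $\omega$ are nonincreasing. Hence, for $\delta>0$,
$$\omega(x)\le\rho-\delta\quad\Longrightarrow\quad(\log\varphi')'\le-\delta\ \text{ to the right of }x.\tag{4}$$

Finally, a *pendant subtree* of a binary tree is a component obtained by deleting an interior vertex. It is rooted at the neighbour of that vertex, and its *depth* is the distance from its root to its nearest leaf. Let $h$ be the largest depth of a pendant subtree of $T$.

Suppose that all branch lengths are at most $g$. Then $h\le g\log_2n$. Also, for $u>g$,
$$\begin{gathered}\text{if some leaf is at distance at least }u\text{ from leaf }j,\\ \text{then some leaf is at distance in }[u,u+g+h]\text{ from }j.\end{gathered}\tag{5}$$
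Indeed, walk towards the far leaf until the distance first reaches $u$, and then go to the nearest leaf ahead.

## 3. Results

**Theorem 3.1.** *Fix a GTR matrix $Q$ that is not two-state symmetric, a rate distribution $\mathscr D$, and numbers $0<f\le g$ and $\varepsilon>0$. There is a constant $C$ with the following property.*

*Let $T$ be any binary tree with $n\ge C$ leaves and branch lengths $l$ in $[f,g]$. Let $(T',l',Q',\mathscr D')$ be any model on the same leaves and states whose three-way distributions differ from those of $(T,l,Q,\mathscr D)$ by at most $n^{-C}$ in each entry. Then $T'=T$. Moreover, after rescaling the second model, its branch lengths and the entries of $Q'$ are within $\varepsilon$ of those of the first, and $\mathscr D'$ is within Lévy distance $\varepsilon$ of $\mathscr D$.*

Given $N$ sites, let $\hat J_{ijk}$ be the observed three-way frequencies. The *three-way score* of a model with distributions $J'_{ijk}$ is $\sum\hat J_{ijk}\log J'_{ijk}$, summed over all triples of leaves and their states.

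**Corollary 3.2.** *Generate $N$ sites from a model $(T,l,Q,\mathscr D)$ as in Theorem 3.1. With probability at least $1-2r^3n^{2C+3}/N$, every model that scores at least as well as the true model has tree $T$.*

The next two theorems show that neither the third sequence nor the size of the tree can be dispensed with.

**Theorem 3.3.** *There is an absolute constant $g$ such that the following holds for every GTR matrix $Q$ and every rate distribution $\mathscr D$. For infinitely many $n$ there are models $(T,l,Q,\mathscr D)$ and $(T',l',Q',\mathscr D')$ on different binary trees with $n$ leaves, both with branch lengths in $[\frac1{10},g]$, such that $J_{ij}=J'_{ij}$ for all $i,j$. They can be chosen so that $Q'\to Q$ and $\mathscr D'\to\mathscr D$ as $n\to\infty$.*

**Theorem 3.4.** *Let $Q$ be any GTR matrix, let $\mathscr D$ have infinite support, and let $T,T'$ be any binary trees on the same leaves. There are branch lengths $l,l'$ and a rate distribution $\mathscr D'$ such that $(T,l,Q,\mathscr D)$ and $(T',l',Q,\mathscr D')$ have the same three-way distributions.*

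**Remarks.** Theorem 3.1 has no genericity condition, and the score in Corollary 3.2 uses no knowledge of $Q$, $\mathscr D$, $f$ or $g$. The two-state symmetric case must be excluded, since there the three-way distributions are functions of the pairwise ones and Theorem 3.3 applies. Theorem 3.4 shows that $C$ must depend on the bounds on the branch lengths. It is a three-way GTR analogue of the result of [11].

*Proof of Theorem 3.1.* If the theorem fails, there is a sequence of counterexamples with $C\to\infty$. All limits refer to this sequence, and we pass to subsequences freely. Call a quantity *negligible* if it is $O(n^{-K})$ for every fixed $K$. The three-way distributions of the two models then differ negligibly. We obtain a contradiction by showing that eventually $T'=T$, and that the differences between the rescaled parameters tend to zero.

**An equation for $\varphi$.** The one-leaf distributions show that $\pi'-\pi$ is negligible. Let $1,v_1,\dots,v_{r-1}$ be a $\pi'$-orthonormal eigenbasis of $-Q'$, with eigenvalues $0,\lambda'_1,\dots,\lambda'_{r-1}$.

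For a cherry $\{j,k\}$ of $T$ we have $2f\le d_{jk}\le 2g$. So the distinct eigenvalues of $\Pi^{-1/2}J_{jk}\Pi^{-1/2}$ stay a fixed distance apart, and this matrix differs negligibly from its counterpart in the second model. Hence each $v_a$ differs negligibly from an eigenvector of $-Q$. The corresponding eigenvalue $\lambda_a$ is positive, since $v_a$ has mean zero and norm one, and we may assume it is constant along the sequence.

By (2), we can choose three of the $v_a$, not necessarily distinct, whose product has mean bounded away from zero. List first one with the least $\lambda_a$. Rescale each rate matrix against its branch lengths so that the three eigenvalues are $1,\mu,\nu$ in the first model and $1,\mu',\nu'$ in the second. This changes $f$, $g$ and $\varepsilon$ only by fixed factors, and $\mu,\nu\ge1$. Put
$$\kappa=\mu+\nu-1\ge1,\qquad\kappa'=\mu'+\nu'-1.$$

For distinct leaves $o,j,k$ define
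$$x_1=d_{oj},\quad x_2=d_{ok},\quad x_3=t_o+\mu t_j+\nu t_k,\quad x_4=t_o+\nu t_j+\mu t_k.$$
Then $x_3-x_1\ge f$, $x_4-x_2\ge f$, and
$$(x_3-x_1)+(x_4-x_2)=\kappa d_{jk}.$$
The same identity, with $\kappa' d'_{jk}$ on the right, holds for the corresponding quantities $x_i'$ of the second model. Identities of this kind are used in [1] to find the gamma shape parameter.

Let $x$ be any of $x_1,\dots,x_4,d_{jk}$, and let $x'$ be its counterpart. By (1), $M(x)-M_*(x')$ is negligible. We only use triples with $x=O(\log n)$, and then $A\ge n^{-O(1)}$ near $x$. It follows that $x'=\varphi(\tilde x)$ for some $\tilde x$ that differs negligibly from $x$. Therefore
$$\varphi(\tilde x_3)-\varphi(\tilde x_1)+\varphi(\tilde x_4)-\varphi(\tilde x_2)=\kappa'd'_{jk},\qquad d'_{jk}=\varphi(\tilde d_{jk}).\tag{6}$$

We are still free to multiply $l'$ and $\varphi$ by a common positive factor. We claim that this factor can be chosen so that, for each fixed $K$,
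$$d'_{jk}-d_{jk}\to0\quad\text{uniformly over pairs with }d_{jk}\le\max(K,\,2h+3g).\tag{7}$$
We may assume that either $h$ is bounded or $h\to\infty$.

**The case of bounded $h$.** The left side of (6) is positive, so $\kappa'>0$. Fix a cherry $\{j,k\}$ and choose the factor so that $\kappa'd'_{jk}=\kappa d_{jk}$. Then (6) says that the mean of $\varphi'$ over $[\tilde x_1,\tilde x_3]$ and $[\tilde x_2,\tilde x_4]$ together is $1+o(1)$.

The greatest distance from any given leaf tends to infinity. So (5) supplies a leaf $o$ at any prescribed fixed distance from it, up to a bounded error. Hence there is a constant $L$ such that each interval of length $L$ in any fixed bounded part of $[0,\infty)$ eventually contains a point where $\varphi'=1+o(1)$. In particular, the domain of $\varphi$ exhausts $[0,\infty)$.

By (3), $(\log\varphi')'\ge-\alpha(L)$ to the right of $L$. Comparing with such points on either side, we see that $q$ eventually lies between two positive constants on $[2L,u]$, for each fixed $u$. The constants do not depend on $u$. Integrating $q'=\alpha q-\beta(\varphi)$ over $[2L,3L]$ shows that the nonincreasing function $\beta(\varphi)$ is bounded to the right of $3L$.

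By the theorems of Helly and Arzelà–Ascoli, we may assume that on $[3L,\infty)$ the functions $\beta(\varphi)$ converge pointwise to a nonincreasing function $b_\infty$, and $q$ converges locally uniformly to a bounded function $q_\infty$. The limit satisfies $q_\infty'=\alpha q_\infty-b_\infty$ in integrated form, and it takes the value $1$ in every closed interval of length $L$.

Any limit of translates $q_\infty(u+\cdot)$, as $u\to\infty$, is a bounded solution on $\mathbb R$ of $q'=\rho q-b_\infty(\infty)$. It is therefore constant, and so equals $1$. Thus $q_\infty(u)\to1$.

Now take any pair $j,k$ with $d_{jk}\le K$, and apply (6) with $o$ at distance $u+O(1)$ from $j$. Letting first $n$ and then $u$ tend to infinity gives
$$\kappa'd'_{jk}=\kappa d_{jk}+o(1)$$
uniformly over such pairs. Subtract two instances of this, at distances $u+O(1)$ and $2u+O(1)$, and use $d'=\varphi(\tilde d)$. Since $q_\infty\to1$ and $u$ is arbitrary, $\kappa'\to\kappa$. This proves (7).

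**The case $h\to\infty$.** From now on $c$ denotes a positive constant that may change between occurrences. A quantity is *tiny* if it is $O(e^{-ch})$, uniformly over the points under consideration. Negligible quantities are tiny, because $h=O(\log n)$. A set of reals is *$a$-separated* if its elements are at least $a$ apart.

We need two lemmas, which are proved in the Appendix. The first finds an almost exactly clock-like subtree inside any deep tree.

**Lemma 3.5.** *There is $c>0$, depending only on $f$ and $g$, such that the following holds for all sufficiently large $s\le h$. There are a $2f$-separated set $Z\subset[1.8s,2.2s]$ with $|Z|\ge cs$, a path starting at a leaf $j$, and leaves $o_z$ for $z\in Z$, such that $o_z$ branches off the path at distance $z/2$ from $j$ and $|d_{jo_z}-z|\le e^{-cs}$.*

Take $s=h$, and put $\theta=\kappa/2$ and $\theta'=\kappa'/2$. For $y<z$ in $Z$, consider the triple $(o,j,k)=(o_z,j,o_y)$. Up to tiny errors,
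$$d_{jk}=y,\qquad x_1=x_2=z,\qquad x_3=x_4=z+\theta y.$$
The average of two values of $\varphi$ is its value at an intermediate point, so (6) becomes
$$\varphi(z+\theta y+\epsilon_1)-\varphi(z+\epsilon_2)=\theta'\varphi(y+\epsilon_3)\qquad(y<z\text{ in }Z).\tag{8}$$
Here the $\epsilon_i$ are tiny, and $\epsilon_3$ depends only on $y$. The second lemma is the main step of the proof.

**Lemma 3.6.** *Fix $\mathscr D$, $f>0$ and $\theta\ge\frac12$. Let $h\to\infty$, while $\mathscr D'$ and $\theta'\in\mathbb R$ vary arbitrarily. Suppose that (8) holds on a $2f$-separated set $Z\subset[1.8h,2.2h]$ with $|Z|\ge ch$. Then $\theta'-\theta$ is tiny. Moreover, $\varphi$ can be multiplied by a positive factor so that, for each fixed $\delta>0$, $\varphi(x)-x$ is tiny on $[\delta h,2.5h]$.*

Choose this factor and fix a small $\delta$. If $2\delta h\le d_{jk}\le2h+3g$, then $d'_{jk}=\varphi(\tilde d_{jk})$ differs from $d_{jk}$ by a tiny amount.

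Suppose instead that $d_{jk}<2\delta h$. The tree has diameter at least $2h$, so (5) gives a leaf $o$ at distance between $h/2$ and $3h/2+g$ from $j$. If $\delta$ is small enough in terms of $\mu$ and $\nu$, all four $\tilde x_i$ lie in $[\delta h,2.5h]$. By (6), $\kappa'd'_{jk}-\kappa d_{jk}$ is tiny, and hence so is $d'_{jk}-d_{jk}$. This proves (7) in the second case.

**Recovering the parameters.** The following is a version of the short quartet argument of Erdős, Steel, Székely and Warnow [3]. A proof is in the Appendix.

**Lemma 3.7.** *Suppose that $|d'_{jk}-d_{jk}|\le\eta<f/2$ whenever $d_{jk}\le2h+3g$. Then $T'=T$, and $|l'_e-l_e|\le2\eta$ for every edge $e$.*

By (7), this settles the tree and its branch lengths.

For each large fixed $s$, the tree eventually has $cs$ pairwise distances in $[s,3s]$ that are $f$-separated. This follows from (5) in the first case and from Lemma 3.5 in the second. Let $s$ run through large powers of $4$, and take a diagonal subsequence along which all these distances converge. Their limits $w_1<w_2<\cdots$ satisfy $\sum1/w_i=\infty$. By (1), (7) and $B(x)\le1/x$, we have $M_*(w_i)\to M(w_i)$ for each $i$.

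By Montel's theorem, we may assume that $M_*$ converges to a bounded analytic function on the right half-plane. The zeros $w_i\ge1$ of a nonzero bounded analytic function there satisfy the Blaschke condition $\sum1/w_i<\infty$. So the limit is $M$, and $\mathscr D'\to\mathscr D$ by the continuity theorem for Laplace transforms.

Finally, for a cherry $\{j,k\}$ and each $a$, (1) gives $M_*(\lambda'_ad'_{jk})-M(\lambda_ad_{jk})\to0$. Since $M$ is strictly decreasing, $\lambda'_a\to\lambda_a$. Thus $(Q'-Q)v_a\to0$ for every $a$, and $Q'\to Q$. ∎

*Proof of Corollary 3.2.* Let $S$ be the sum, over all triples, of the Kullback–Leibler divergences $\mathrm{KL}(\hat J_{ijk}\|J_{ijk})$. Bounding each by the chi-squared divergence gives $\mathbb ES\le r^3n^3/N$. By Markov's inequality, $S\le n^{-2C}/2$ with the stated probability.

For a model scoring at least as well as the true one, the corresponding sum is at most $S$. By Pinsker's inequality, the entries of both $J_{ijk}$ and $J'_{ijk}$ are then within $n^{-C}/2$ of those of $\hat J_{ijk}$. Theorem 3.1 applies. ∎

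*Proof of Theorem 3.3.* As in [10], we apply a power to the distances on a tree made from four clock-like subtrees. Let $m$ be a large integer, and put
$$p=1+1/m,\qquad F(d)=m(d/m)^p,\qquad\psi(u)=u\log u.$$
For fixed $u>0$ and bounded $t$, as $m\to\infty$,
$$F(mu+t)=mu+t+\psi(u)+o(1).\tag{9}$$

For $i=1,\dots,4$, let $T_i$ be the complete rooted binary tree of height $im$ with unit branch lengths. Attach these to the four ends of a quartet tree $12|34$ with pendant lengths $L$ and interior length $t$. This gives $T$.

Apply $F$ to the six distances between leaves in different subtrees. By (9), the four-point sums for $12|34$, $13|24$ and $14|23$ are $10m+4L+o(1)$ plus, respectively,
$$\psi(3)+\psi(7),\qquad2t+\psi(4)+\psi(6),\qquad2t+2\psi(5).$$
By continuity we can choose $t=0.3107\ldots+o(1)$ to make the first two sums equal. The six transformed distances then fit the quartet tree $14|23$, with interior length $0.1006\ldots+o(1)$ and pendant lengths $im+L+O(1)$. The implied constant does not depend on $L$.

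Inside $T_i$, move each vertex of height $y$ to height $F(2y)/2$. The new branch lengths tend uniformly to $1$, and the root has height $im+\psi(2i)/2+o(1)$. So the modified subtrees can be joined in the arrangement $14|23$ by edges of length $L+O(1)$, to give a tree $T'$ with $d'_{jk}=F(d_{jk})$ for all leaves $j,k$. Taking $L$ to be a large absolute constant gives the required bounds on all branch lengths.

Let $Q'=-m^{p-1}(-Q)^p$. This matrix has the eigenvectors of $Q$ and tends to $Q$, so it is a GTR matrix for large $m$. Let $S$ be a positive stable variable with $\mathbb Ee^{-yS}=\exp(-y^{1/p})$ [5, XIII.6], independent of $R$, and let $\mathscr D'$ be the law of $R^pS$. Then $M_*(y)=M(y^{1/p})$, so $\mathscr D'\to\mathscr D$. For corresponding eigenvalues $\lambda,\lambda'$ we have $\lambda'd'_{jk}=(\lambda d_{jk})^p$, and hence $M_*(\lambda'd'_{jk})=M(\lambda d_{jk})$. By Fact One, $J'_{jk}=J_{jk}$. ∎

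*Proof of Theorem 3.4.* By (1), for fixed $Q$ the three-way distributions are determined by the values of $M$ at finitely many arguments. These have the form $\lambda d_{ij}$ or $\lambda_1t_i+\lambda_2t_j+\lambda_3t_k$, with positive eigenvalues. On the star tree they are distinct linear forms in the pendant lengths. Choose these lengths so that the forms take distinct values $w_1,\dots,w_m$.

A nontrivial linear combination of $1,e^{-w_1R},\dots,e^{-w_mR}$ has finitely many zeros, so it does not vanish $\mathscr D$-almost surely. Hence $(M(w_i))_i$ lies on no supporting hyperplane of the convex hull of the curve $\{(e^{-w_iR})_i:R\ge0\}$. It is therefore interior to the convex hull of finitely many points of the curve, given by rates $R_1,\dots,R_k$.

Give both trees the chosen pendant lengths and sufficiently short interior edges. The vector of values of $M$ required by $T$ moves only slightly. So do the $k$ vectors produced on $T'$ by the rates $R_1,\dots,R_k$. The former thus remains a convex combination of the latter, and the weights define $\mathscr D'$. ∎

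## 4. Concluding comments

When nothing is known about the distribution of rates, the limitation found in [10] affects every GTR model, and it persists on large trees with bounded branch lengths. On such trees it disappears once a third sequence is compared, except in the two-state symmetric case. In particular, a consistent method does not have to estimate the rates of individual sites.

Our proof gives no explicit value of $C$, and Corollary 3.2 says nothing about running time. In the proof of (7), however, the competing tree enters only through equation (6). This suggests fitting the distance correction to the triples first, without searching over trees, and then applying a distance method. We do not know whether this fit can be made in polynomial time.

It would also be interesting to know whether four-way comparisons suffice in the two-state symmetric case, and whether pairs suffice on large trees when $Q$ is known exactly and has two distinct nonzero eigenvalues.

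## 5. Appendix

**Proofs of Lemmas 3.5, 3.6 and 3.7.**

*Proof of Lemma 3.5.* Take a minimal pendant subtree of depth at least $s$, with root $w$, and let $m=\lfloor s/(10g)\rfloor$. There are $2^m$ vertices exactly $m$ edges below $w$, all within distance $0.1s$ of it. By minimality, each has a leaf below it at distance less than $s$. This gives $2^m$ leaves whose distances from $w$ lie in $[s,1.1s]$. By the pigeonhole principle, we can select at least $2^{m/2}$ of them whose distances from $w$ differ by at most $e^{-cs}$.

Walk down from $w$, always entering a side that contains at least half of the remaining selected leaves. The walk ends at a selected leaf $j$. At no fewer than $m/2$ vertices, the other side also contains a selected leaf. These vertices lie in the top $m$ levels, so their distances from $j$ lie in $[0.9s,1.1s]$. For each such vertex, let $z$ be twice its distance from $j$, and let $o_z$ be a selected leaf on the other side. ∎

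For Lemma 3.6 we use a standard interpolation estimate.

**Lemma 5.1.** *Given $c,f>0$, there is $K$ such that the following holds for large $w$. If $F$ is analytic on $|z|\le Kw$, and $Y\subset[0,w]$ is $f$-separated with $|Y|\ge cw$, then*
$$\max_{[0,2w]}|F|\le e^{w/100}\max_Y|F|+e^{-3w}\max_{|z|\le Kw}|F|.$$

*Proof.* Choose $0<\eta<c$ with $(4e/(f\eta))^\eta<e^{1/100}$. Put $m=\lfloor\eta w\rfloor$, and interpolate $F$ at $m+1$ points of $Y$. On $[0,2w]$, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{i=0}^m\frac{(2w)^m}{f^m\,i!\,(m-i)!}\le\Big(\frac{4ew}{fm}\Big)^m\le e^{w/100}.$$
Hermite's contour formula bounds the remainder by $\frac K{K-2}\big(\frac2{K-1}\big)^{m+1}\max_{|z|\le Kw}|F|$. Take $K$ large. ∎

*Proof of Lemma 3.6.* We first find a point near which $\varphi$ is almost affine. A Newton-type iteration then makes the error tiny on an interval of length $ch$, and analytic continuation carries this to the whole range.

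Write $U=[\min Z,(1+\theta)\max Z]$. To *trim* $Z$ is to discard its lowest and highest thirds. This preserves the hypotheses and moves each end of $U$ inwards by at least $ch$. After one trim, $U$ lies in the domain of $\varphi$. We trim only a bounded number of times.

Let $I$ be an interval with endpoints in $Z$, and let $y\in Z$ lie below it. Subtracting two instances of (8) gives
$$\int_I\varphi'=\int_{I+\theta y}\varphi',\tag{10}$$
where the endpoints are understood to be moved by tiny amounts. Up to these amounts, $I$ lies below $2.2h$ and $I+\theta y$ lies above $2.7h$.

**Step 1. After trimming, $\log\varphi'$ varies by $o(h)$ on $U$.**

We first show that $\omega\ge\rho-o(1)$ on $U$ after one trim. This is clear if $\rho=0$. Otherwise, use the highest third of $Z$ to choose $y$ and intervals $I_1<I_2<I_3$ above $y$, with lengths and mutual distances at least $ch$.

Suppose that, along a subsequence, $\omega\le\rho-\delta$ somewhere in the trimmed $U$, for a fixed $\delta>0$. By (4), the integral of $\varphi'$ over $I_2+\theta y$ is a tiny multiple of that over $I_1+\theta y$. By (10), the same is true of $I_2$ and $I_1$. So $(\log\varphi')'\le-c$ at some point between the start of $I_1$ and the end of $I_2$. Since $\alpha=\rho+o(1)$ there, (4) applies from that point on. The integral over $I_3+\theta y$ is then a tiny multiple of that over $I_3$, contrary to (10).

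Make this trim. By (3), $(\log\varphi')'\ge-o(1)$ on $U$, and so
$$\varphi'(x)\le e^{o(h)}\varphi'(\bar x)\qquad(x\le\bar x\text{ in }U).\tag{11}$$
Choose $y_-<I_-$ in the lowest third of $Z$ and $y_+<I_+$ in the highest third, with $|I_\pm|\ge ch$. Let $\sigma_\pm$ be the mean of $\varphi'$ on $I_\pm$. By (10), its mean on $I_\pm+\theta y_\pm$ is $(1+o(1))\sigma_\pm$. Since $I_+$ lies below $I_-+\theta y_-$, (11) gives $\sigma_+\le e^{o(h)}\sigma_-$. By (11) again, $\varphi'=e^{o(h)}\sigma_-$ everywhere between $I_-$ and $I_++\theta y_+$. A second trim completes the step.

**Step 2. Choice of a base point.**

Suppose first that $\rho>0$. We claim that, after further trimming, there is $\sigma>0$ such that
$$\sigma\beta(\varphi)=\rho+o(1)\quad\text{and}\quad\varphi'=(1+o(1))\sigma\quad\text{on }U.\tag{12}$$
For any interval $I\subset U$, Step 1 and $B(\varphi)=A/\varphi'$ give
$$\int_{\varphi(I)}\beta=\rho|I|+o(h).$$
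Choose $y_\pm,I_\pm,\sigma_\pm$ as before, for the current $Z$. By (10), $\beta$ has mean $(\rho+o(1))/\sigma_\pm$ on both $\varphi(I_\pm)$ and $\varphi(I_\pm+\theta y_\pm)$. Being monotone, it has this value everywhere between them. The two intermediate ranges overlap, so $\sigma_+=(1+o(1))\sigma_-$. One trim gives the first half of (12).

Next, $(Aq)'=-A\,\beta(\varphi)$ by (3). So, when $[x,x+ch]\subset U$,
$$q(x)=\frac{A(x+ch)}{A(x)}\,q(x+ch)+\int_x^{x+ch}\beta(\varphi(t))\frac{A(t)}{A(x)}\,dt.$$
The first term is $o(q(x))$ by Step 1, and the second is $(1+o(1))/\sigma$. Another trim gives (12).

Now let $\rho\ge0$, and divide $Z$ into quarters. In the first quarter there are consecutive elements $y<\bar y$ with $\bar y-y=O(1)$. Put $a=\theta(\bar y-y)$, so that $f\le a=O(1)$, and let
$$Y=\{z+\theta y: z\text{ in the second quarter of }Z\}.$$

If $\rho=0$, we thin $Y$ as follows. Let $\Delta$ be the increase of $\varphi$ across the second quarter of $Z$. By (10) and Step 1, its increase across $Y$ is $(1+o(1))\Delta$. Also $\varphi'(x)=O(\varphi(x+2f)-\varphi(x))$, because $(\log\varphi')'\ge-\alpha$. So $\varphi'=O(\Delta/h)$ at half the points of $Y$, and we keep only these.

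In either case, list $Y$ as $\xi_1<\dots<\xi_m$, where $m\ge ch$ and $\xi_m-\xi_1\le h$. Let $x_0$ be the point $\xi_i$ that maximizes $\xi_i-2hi/m$. Then $i-1\le m/2$, and $\xi_{i+t}\le x_0+2ht/m$ for $0\le t\le m-i$. Hence
$$|Y\cap[x_0,x_0+w]|\ge cw\qquad(0\le w\le h).\tag{13}$$
Note that $x_0\ge2.7h$, and that $x_0$ is at least $ch$ from the ends of $U$.

Scale $\varphi$ so that $\varphi'(x_0)=1$. Then $\varphi(x_0)\ge ch$, and
$$\beta=\rho+o(1)\quad\text{on }[\varphi(x_0)-ch,\ \varphi(x_0)+ch].\tag{14}$$
For $\rho>0$, both statements follow from (12). For $\rho=0$, the thinning gives $\Delta\ge ch$, so
$$\varphi\ge ch\quad\text{from the third quarter of }Z\text{ onwards}.\tag{15}$$
Now $B(1)\le1$ and $B(\varphi(x_0))=A(x_0)=e^{-o(h)}$. Thus $\int_1^{\varphi(x_0)}\beta=o(h)$, and monotonicity gives $\beta=o(1)$ to the right of $\varphi(x_0)/2$.

By (14) and $q'=\alpha q-\beta(\varphi)$, we have $\varphi'\to1$ uniformly on $[x_0,x_0+w]$ for each fixed $w$. By Step 1, $\varphi'=e^{o(h)}$ on $U$, so $\epsilon_1$ and $\epsilon_2$ can be removed from (8) at a tiny cost. Subtracting the equations for $y$ and $\bar y$ shows that $\varphi(x+a)-\varphi(x)$ is constant on $Y$, up to a tiny error. Its value at $x_0$ is $a+o(1)$.

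Multiply $\varphi$ by a factor $1+o(1)$ to make this value exactly $a$. The preceding estimates are unaffected. Put
$$b=\varphi(x_0)-x_0,\qquad G(x)=\varphi(x)-x-b.$$
Then $G(x_0)=0$, and $G(x+a)-G(x)$ is tiny on $Y$. Also, for some $w_0\to\infty$ sufficiently slowly, the statement
$$|G|\le e^{-w}\quad\text{on }[x_0,x_0+w]\tag{16}$$
holds with $w=w_0$.

**Step 3. $G$ is tiny on $[x_0,x_0+ch]$.**

We have no control of $\varphi$ far from the real axis, so we work with the analytic functions
$$W(z)=\frac{e^{\rho(z-x_0)}}{A(x_0)},\qquad P(z)=W(z)B(z+b),\qquad H(z)=W(z)\big(M_*(z+b)-M(z)\big).$$
For real $x$, the definition of $\varphi$ gives
$$\frac{H(x)}{P(x)}=\int_0^{G(x)}\frac{B(x+b+t)}{B(x+b)}\,dt.\tag{17}$$
By (14), for real $x$ within $ch$ of $x_0$,
$$|H/P|\ge c\min(|G|,1),\qquad\text{and}\qquad H/P=G+O(G^2)\ \text{ if }|G|\le1.\tag{18}$$

Uniformly for $w_0\le w\le ch$, we have
$$P(x)=e^{o(w)}\ \text{ for real }|x-x_0|\le w,\qquad|P(z)|,|H(z)|\le e^{o(w)}\ \text{ for }|z-x_0|\le w.\tag{19}$$
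The bounds on $P$ follow from $P(x_0)=1+o(1)$, (14) and Fact Two. Likewise the derivative of $H/W$, which is $A(z)-B(z+b)$, has modulus at most $e^{o(w)}/|W(z)|$. If $\rho=0$, then $W$ is constant, and we integrate from $x_0$, where $H$ vanishes. If $\rho>0$, then $G=o(w)$ on the real segment by (12). So (17) bounds $H$ there, and we integrate vertically. This proves (19).

Suppose that (16) holds for some $w\in[w_0,c_1h]$. Here the constant $c_1$ is small enough that (19) covers the discs required by Lemma 5.1, and that $|G(x+a)-G(x)|\le e^{-2w}$ on $Y$. Consider
$$F(z)=H(z+a)P(z)-H(z)P(z+a).$$
By (16) and (18), for $x\in[x_0,x_0+w-a]$,
$$\frac{F(x)}{P(x)P(x+a)}=G(x+a)-G(x)+O(e^{-2w}).\tag{20}$$
Thus $|F|\le e^{-2w+o(w)}$ at the points of $Y$ in this interval. By (13), (19) and Lemma 5.1, $|F|\le e^{-1.9w}$ on $[x_0,x_0+2w]$. Returning to (20), we obtain
$$|G(x+a)-G(x)|\le e^{-1.8w}\qquad\text{for all }x\in[x_0,x_0+w-a].$$

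Sum this along the progression $x_0,x_0+a,x_0+2a,\dots$, using $G(x_0)=0$. By (18) and (19), $|H|\le e^{-1.7w}$ at the points of the progression in $[x_0,x_0+w]$. Lemma 5.1, applied now to $H$, gives $|H|\le e^{-1.6w}$ on $[x_0,x_0+2w]$. By (18), $|G|\le e^{-1.5w}$ there.

So (16) holds with $1.5w$ in place of $w$. All estimates are uniform in $w$, and we can iterate until $w>c_1h$. This completes the step.

**Step 4. Continuation.**

We use the two-constants theorem (see [9]). It states that if an analytic function has modulus at most $K_1$ on a bounded domain, and at most $K_0\le K_1$ on a segment inside it, then its modulus at $z$ is at most $K_0^{\tau}K_1^{1-\tau}$. Here $\tau$ is the harmonic measure of the segment, seen from $z$ in the slit domain.

Let $V\subset[0,\infty)$ be an interval of length $O(h)$ containing $[x_0-ch,x_0+ch]$. Suppose that $H$ is analytic and $|H|\le e^{o(h)}$ in the interior of the rectangle $V+i[-h,h]$. By Step 3, $H$ is tiny on a segment of length $ch$ starting at $x_0$. Dividing all lengths by $h$ shows that $\tau$ is bounded below at the real points at least $\delta h$ from the ends of $V$, for any fixed $\delta>0$. So $H$ is tiny at these points.

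There $WA=e^{o(h)}$, so $|M_*(x+b)-M(x)|\le\eta A(x)$ for a tiny $\eta>0$. Applying this at $x\pm2\eta$ gives
$$M_*(x+b+2\eta)<M(x)<M_*(x+b-2\eta).$$
We conclude that, for every fixed $\delta>0$,
$$G\text{ is tiny at the points of }V\text{ at least }\delta h\text{ from its ends}.\tag{21}$$

If $\rho>0$, then by (12) the proof of (19) applies throughout $U$, apart from end intervals of length $o(h)$. So (21) holds with $V=U$.

If $\rho=0$, take $V=[\max(0,-b),\ \max U+h]$, on whose rectangle $|H|\le2W=e^{o(h)}$. The third quarter of $Z$ lies at least $ch$ above the left end of $V$. This is clear if $b\ge0$. If $b<0$, it follows from (15), since (21) gives $\varphi(-b+\delta h)=\delta h+o(1)$ for small fixed $\delta$.

In both cases, then, $G$ is tiny at all three arguments of (8) when $y$ and $z$ lie in the third quarter of $Z$. For these points (8) reads
$$\theta y+\text{tiny}=\theta'(y+b+\text{tiny}).$$
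Using two values of $y$ shows that $\theta'-\theta$ is tiny, and then that $b$ is tiny. For $\rho=0$, the lemma now follows from (21).

Let $\rho>0$. We have $B(1)\le1$ and $B(x_0+b)=e^{-\rho x_0+o(h)}$. Since $\log B$ is convex and $b$ is tiny,
$$B(x)\le e^{-\rho x+o(h)}\qquad(1\le x\le x_0+b).$$
The same bound holds for $A$. Integrating the derivative of $H/W$ leftwards from $x_0$, and then vertically, gives $|H|\le e^{o(h)}$ on the rectangle over $[2,x_0]$. We already have this bound over $[x_0,x_0+ch]$. So (21) holds with $V=[2,x_0+ch]$. Since $x_0\ge2.7h$, the lemma follows. ∎

*Proof of Lemma 3.7.* Choose a nearest leaf in each pendant subtree. Do this recursively, so that the leaf chosen for a subtree with several leaves is also chosen for one of its two maximal subtrees. Call such a choice *consistent*.

The four subtrees around an interior edge supply a quartet $ij|km$ whose distances are all at most $2h+3g$. The sum $d_{ij}+d_{km}$ is smaller than the other two four-point sums by at least $2f>4\eta$. By the four-point condition [7], $T'$ also displays $ij|km$.

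For any consistent choice, these quartets force $T'=T$. We prove this by induction on $n$, the case $n=3$ being trivial. Take a cherry $\{i,j\}$ of $T$ whose chosen leaf is $i$. Deleting $j$ leaves a consistent choice, whose quartets are among the original ones. So $T$ and $T'$ agree once $j$ is deleted. In that smaller tree, consider the quartet $ij|km$ of the edge next to the cherry. The median of $i,k,m$ is adjacent to $i$, so this quartet forces $j$ to attach inside the pendant edge of $i$. Thus $T'=T$.

An interior branch length equals $\frac12(d_{ik}+d_{jm}-d_{ij}-d_{km})$ for its quartet. The pendant length at $i$ equals $\frac12(d_{ik}+d_{im}-d_{km})$, where $k$ and $m$ are the leaves chosen in the two adjacent subtrees. The bound $2\eta$ follows. ∎
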